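# Trading the Secret Key for the Warden's Phase Uncertainty in Covert Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much secret key can be replaced by an adversary's uncertainty of phase angles in covert communication over complex Gaussian channels. Alice uses a public codebook, $n$ symbols and $k$ nats of key. Bob knows his channel. The warden Willie has $\rho>1$ times Bob's signal-to-noise ratio (SNR), but his channel phase is redrawn every $T$ symbols, uniformly from $N$ antipodal pairs or from the circle. Under a Kullback–Leibler (KL) constraint $\epsilon$ and vanishing error probability, we determine the first-order throughput whenever $n/T+k\to\infty$. Without a key it equals $\rho^{-1}\min\{\sqrt{2\epsilon n},\,s^*n/T\}$, where $s^*$ solves a scalar equation. Thus the key is dispensable up to a sharp coherence time of order $\sqrt n$. The result extends to nonuniform phases with $\rho|\mathbb Ee^{\mathrm j\Theta}|^2<1$ and to random-walk phases with $1\ll T\ll n$. The converse allows unlimited private randomness at the encoder. It rests on a dimension-free inequality for products of independent bounded signals in Gaussian noise.

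## I. Introduction

Over an additive white Gaussian noise (AWGN) channel, Alice can send on the order of $\sqrt n$ nats to Bob in $n$ channel uses while hiding the transmission from Willie [2]. The optimal constant under a KL constraint was found in [3].

The cost of this throughput is a secret key. Che, Bakshi and Jaggi [4] and Bloch [5] showed that no key is needed when Bob has the better channel. When Willie has the better channel, the key must make up the difference between what the two of them learn [5]. Second-order terms and throughput–key tradeoffs for memoryless channels are studied in [6], [7]. For an AWGN warden with $\rho>1$ times Bob's SNR, every covert nat costs $\rho-1$ nats of key.

Qiao, Cao, Zhang, Xu and Liu [1] considered an Alice who reflects a carrier with an intelligent reflecting surface (IRS), and proposed phase as a resource for covertness. Their 2N-PSK codebook draws a new angle for every symbol, while their N-BPSK codebook keeps one hidden angle for the whole codeword. They report the same gain of 2 over BPSK for both, for every number $N\ge2$ of angle pairs. Their divergences are those of the output distribution averaged over the random codebook. A stronger Willie faces that distribution only if enough of the code is kept secret.

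This suggests a different question about the same hidden angles. *If the codebook is public, how much key is a hidden angle worth, and how often must it change for the key to become unnecessary?*

We let each angle last for $T$ symbols, so that the two constructions of [1] correspond to $T=1$ and $T=n$. We find the exact first-order tradeoff between throughput, key length and $T$. The two ends behave very differently. At $T=1$ the full covert throughput needs no key, whatever the fixed value of $\rho$. At $T=n$ the keyless throughput is bounded. The transition occurs at $T$ of order $\sqrt n$. Its constant is determined by the single-letter 2N-PSK divergence of [1], evaluated at the energy of a whole block.

Channel uncertainty has been used in covert communication before. Keyless schemes in [8] rely on channel state known to the transmitter, whereas our Alice knows nothing of Willie's phase. Noncoherent Rayleigh fading is treated in [9], [10], and square-root scaling under block fading in [11]. To our knowledge, the dependence of the key on the warden's coherence time has not been determined.

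The main difficulty is the converse. Willie has the higher SNR but lacks the phase, so neither receiver is a degraded version of the other. In such settings private randomization at the encoder can be useful [12]. We prove that here it gives no first-order gain, by means of an inequality that replaces a random signal with a deterministic one.

Section II sets up the model and Section III states the results. Sections IV and V prove achievability and the converse. Section VI evaluates the formula in an example, and Section VII concludes.

## II. Prerequisites

Logarithms are natural. The symbol $\circ$ denotes the entrywise product, $\sqrt p$ is taken entrywise, and $\|\cdot\|$ is the Euclidean norm.

### A. System Model

Alice reflects a constant-envelope carrier, and both receivers cancel the direct signal from the source. We absorb Bob's known channel coefficient into Alice's symbol $X_i$. Bob and Willie then observe

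$$Y_i=X_i+W_{B,i},\qquad Z_i=\sqrt\rho\,U_iX_i+W_i,\qquad i=1,\dots,n.$$

The noises are i.i.d. $\mathcal{CN}(0,1)$, and $\rho>1$ is fixed. Since a reflection coefficient is bounded, $|X_i|\le A$ for a fixed $A>0$.

The vector $U=(U_1,\dots,U_n)$, with $|U_i|=1$, describes the phase of the reflected path to Willie. It is independent of the noises, the message, the key and $X$. Its law is public, but nobody is told its value. Put $B=n/T$. We consider two models.

1. **Block model.** $B$ and $T$ are positive integers. The phase factor is constant on each of $B$ blocks of length $T$, and is i.i.d. across blocks with a fixed law $\nu$. We write $\nu_N$ for the uniform law on the $2N$-th roots of unity, and $\nu_\infty$ for the uniform law on the circle.
2. **Random-walk model.** $U_i=U(i/T)$ with $U(t)=e^{\mathrm j\Theta(t)}$. Here $\Theta$ is a two-sided standard Brownian motion with $\Theta(0)$ uniform on $[0,2\pi)$, so $U(t)$ is stationary.

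With i.i.d. BPSK symbols and $\nu=\nu_N$, the cases $T=1$ and $T=n$ reproduce Willie's distributions for the 2N-PSK and N-BPSK codebooks of [1].

### B. Codebook Construction

The message is uniform on $\{1,\dots,M\}$. Alice and Bob share an independent key, uniform on $\{1,\dots,K\}$. We write $m=\log M$ and $k=\log K$.

An encoder assigns to each message–key pair $v$ a random vector $X^v$ obeying the amplitude bound. Its randomness is private to Alice and is not charged to the key. Artificial noise and private deflections are therefore allowed. Willie knows the laws of all the $X^v$. Bob decodes from $Y$ and the key, with average error probability $\delta$.

### C. Hypothesis Test

Let $Q_0$ be the standard complex Gaussian law, in the dimension indicated by the context. Willie tests $Q_0$ against the law $P_Z$ induced by the code. The code is *$\epsilon$-covert* if $\mathcal D(P_Z\|Q_0)\le\epsilon$.

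For a bounded random vector $V\in\mathbb C^d$ and independent $W\sim Q_0$, define

$$L_V(z)=\mathbb E\,e^{2\operatorname{Re}\langle z,V\rangle-\|V\|^2},\qquad \Phi(V)=\mathcal D(P_{V+W}\|Q_0)=\mathbb E\log L_V(V+W).$$

Thus $L_V$ is the likelihood ratio of $V+W$ against noise alone. We write $\Phi(V\mid\mathcal Y)$ for $\Phi$ evaluated at the conditional law of $V$ given $\mathcal Y$.

**Lemma 1.** *Let $V,V'$ be bounded random vectors, with $V\in\mathbb C^d$.*

*(i) If $\sigma=\mathbb E\|V\|^2/d$, then $d(\sigma-\log(1+\sigma))\le\Phi(V)\le d\sigma$. Moreover, $\Phi$ is convex in the law of $V$ and invariant under linear isometric embeddings.*

*(ii) $\Phi(V,V')=\Phi(V)+\mathbb E\Phi(V'\mid V+W)\ge\Phi(V)+\Phi(V')$, with equality if $V$ and $V'$ are independent.*

*(iii) Let $V'\in\mathbb C^d$. If $\mathbb E[V'\mid V]=V$, then $\Phi(V')\ge\Phi(V)$. In general,*

$$\Phi(V')\ge\Phi(V)-2\sqrt{\mathbb E\|V\|^2\;\mathbb E\|V'-V\|^2}.$$

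*(iv) The map $r\mapsto\Phi(\sqrt r\circ V)$ is continuous and convex on $[0,\infty)^d$. In the interior, its $i$-th partial derivative is $\mathbb E\,|\mathbb E[V_i\mid\sqrt r\circ V+W]|^2$. In particular, $\Phi(\sqrt sV)/s\to\|\mathbb EV\|^2$ as $s\downarrow0$.*

These facts are standard. Appendix A gives the details.

### D. Problem Formulation

**Definition 1.** Fix $\epsilon>0$ and sequences $T=T_n$ and $K=K_n$. The *covert throughput* is $m_n^*$ if both of the following hold.

- Every sequence of $\epsilon$-covert codes with $\delta\to0$ has $m\le(1+o(1))m_n^*$.
- For every $\eta>0$, there are codes with $\delta\to0$ that, for all large $n$, are $\epsilon$-covert and have $m\ge(1-\eta)m_n^*$.

The answer involves the divergence $g(s)$ produced per coherence time by a known signal of received energy $s$. In the block model,

$$g(s)=\Phi(\sqrt s\,U_1)=s-I(U_1;\sqrt s\,U_1+W).\tag{1}$$

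For $\nu=\nu_N$ we write $g_N$. This is the single-letter 2N-PSK divergence of [1] at SNR $s$. In the random-walk model,

$$g(s)=\lim_{t\to\infty}\frac1t\lim_{\ell\to\infty}\Phi(\sqrt s\,V_{t,\ell}),\qquad V_{t,\ell}=\sqrt{t/\ell}\,\big(U(it/\ell)\big)_{i=1}^{\ell}.\tag{2}$$

Appendix C shows that these limits exist.

## III. Main Result

**Theorem 1.** *Fix $\rho>1$ and $\epsilon>0$. Assume either*

- *the block model, with $\rho|\mathbb EU_1|^2<1$ and $B+k\to\infty$, or*
- *the random-walk model, with $T\to\infty$ and $B\to\infty$.*

*For each $\kappa\ge0$, the equation*

$$g(s)=\frac s\rho+\kappa\tag{3}$$

*has a unique positive solution $s(\kappa)$. The covert throughput is*

$$m_n^*=\frac1\rho\min\Big\{\sqrt{2\epsilon n},\;B\,s(k/B)\Big\}.\tag{4}$$

*It is achieved by deterministic encoders with 4-PSK symbols.*

The first term in (4) is the throughput with an unlimited key. Write $s^*=s(0)$, and $s_N^*$ when $\nu=\nu_N$.

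**Corollary 1.** *Under the hypotheses of Theorem 1 with $k=0$, the throughput is $\rho^{-1}\min\{\sqrt{2\epsilon n},\,s^*n/T\}$. It is asymptotic to the unlimited-key throughput if and only if $\limsup T/T^*\le1$, where*

$$T^*=s^*\sqrt{\frac n{2\epsilon}}.$$

*In the block model:*

*(a) $s_2^*=2s_1^*$ for every $\rho>1$.*

*(b) For fixed $2\le N\le\infty$, $s_N^*\sim2/\rho$ as $\rho\to\infty$.*

*(c) For fixed finite $N$, $s_N^*\sim\log(2N)/(\rho-1)$ as $\rho\downarrow1$.*

The first two assertions are immediate from (4). Parts (a)–(c) are proved in Appendix B.

By (a), the second angle pair exactly doubles the critical coherence time. By (b), further pairs add nothing to first order against a much stronger warden, which parallels the saturation reported in [1]. By (c), there is no saturation when the warden is only slightly stronger.

**Remark 1 (The value of one angle).** In the block model, when the second term of (4) is the smaller, (3) reads

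$$(\rho-1)m_n^*=k+B\,I(U_1;\sqrt s\,U_1+W),\qquad s=\rho m_n^*/B.$$

The left side is the key required against a coherent warden. Each hidden angle therefore replaces as much key as the information that one block of a known codeword would give Willie about that angle.

**Remark 2 (The hypotheses).** In the block model, keyless covert codes with $\delta\to0$ have $m=O(1)$ if $\rho|\mathbb EU_1|^2>1$. The same holds if $\rho|\mathbb EU_1|^2<1$ and $B$ stays bounded. Both facts are proved in Section V-B.

The converse rests on the following inequality.

**Theorem 2.** *Let $H$ and $X$ be independent bounded random vectors in $\mathbb C^n$, and put*

$$p_i=\mathbb E\,\big|\mathbb E[X_i\mid X+W]\big|^2.$$

*Then $\Phi(X)\le\sum_ip_i$, and*

$$\Phi(H\circ X)-\Phi(X)\;\ge\;\Phi(H\circ\sqrt p)-\sum_ip_i.\tag{5}$$

Since $\Phi(\sqrt p)=\sum_ip_i$, the deterministic vector $\sqrt p$ is at least as good as $X$ in two respects. It produces at least as much divergence at Bob, and no greater excess of Willie's divergence over Bob's. The coordinates of $H$ may be arbitrarily dependent, and so may those of $X$. Equality holds in (5) for every deterministic $X$.

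**Remark 3 (Phase estimation).** For $H=U$ with unimodular entries, (5) becomes

$$I(U;U\circ X+W)\le I(U;U\circ\sqrt p+W).$$

Unknown data thus reveal no more about a phase process than a pilot with the energy of their coherent soft estimates. The usual argument of revealing the data gives this bound only with the larger energies $\mathbb E|X_i|^2$.

**Remark 4 (Method and credit).** We prove (5) by spreading independent copies of $H\circ X$ over a large rank-one array, which can only lower $\Phi$. For real scalar entries, the limiting divergence of such arrays is known from work on matrix estimation [13], [14]. Our bound on the array is a vector-valued version of one half of that formula. Its proof is a discrete argument inspired by the Hamilton–Jacobi viewpoint of [14]. Combining the two steps gives an exact inequality for a single pair $(H,X)$. The achievability proof follows the resolvability approach of [5].

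## IV. Proof of Achievability

### A. Two Lemmas

For $p\in[0,\infty)^n$, let $G(p)=\Phi(U\circ\sqrt p)$. The next lemma collects what we need from the phase models.

**Lemma 2.** *Consider the block model, or the random-walk model with $T,B\to\infty$. Then $g$ is convex, $0\le g(s)\le s$, and $g(s)/s\to1$ as $s\to\infty$. As $s\downarrow0$, the ratio $g(s)/s$ tends to $|\mathbb EU_1|^2$, which is zero for the random walk. There are numbers $\zeta_n\to0$, equal to zero in the block model, such that the following hold for all $S\ge0$.*

*(a) $G(p)\ge Bg(S/B)-\zeta_nS$ whenever $\sum_ip_i=S$.*

*(b) For $V=\sqrt{S/n}\,U$ and $\Lambda=\log L_V(V+W)$, we have $\mathbb E\Lambda\le Bg(S/B)+\zeta_nS$.*

*(c) For $\alpha\ge0$, $\log\mathbb Ee^{\alpha(\Lambda-\mathbb E\Lambda)}\le\alpha^2\tau$, where $\tau=13S(1+\log(1+S))$.*

The proof is in Appendix B for blocks and in Appendix C for the random walk.

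Define

$$f(s)=g(s)-s/\rho,\qquad F(S)=Bf(S/B),\qquad S^\circ=B\,s(k/B).$$

**Lemma 3.** *Under the hypotheses of Theorem 1, $s(\kappa)$ is well defined and $S^\circ\to\infty$. There is $c\in(0,1/\rho]$, depending only on $g$ and $\rho$, such that*

$$F(S)-k\ge c(S-S^\circ)\qquad\text{for }S\ge S^\circ,\tag{6}$$

$$F(S)-k\le-c\eta S\qquad\text{for }0<\eta\le\tfrac12,\quad 0<S\le(1-\eta)S^\circ.\tag{7}$$

*Proof.* The convex function $f$ vanishes at zero, is negative just to the right of zero, and tends to infinity. Hence $f=\kappa$ has a unique positive root. Since $f(s)\le s$, this root satisfies $s(\kappa)\ge\max\{s^*,\kappa\}$. Thus $S^\circ\ge\max\{Bs^*,k\}\to\infty$.

Let $c=-2f(s^*/2)/s^*$, the slope of the chord from $s^*/2$ to $s^*$. It lies in $(0,1/\rho]$ because $g\ge0$. By convexity, every chord joining $s(\kappa)$ to another point of $[s^*/2,\infty)$ has slope at least $c$. Taking $\kappa=k/B$ gives (6). It also gives $f(s)-\kappa\le-c\eta s$ at $s=(1-\eta)s(\kappa)$. Since $(f(s)-\kappa)/s$ is nondecreasing, (7) follows. ∎

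### B. Reliability

Fix $\eta\in(0,\frac12]$ and set

$$S=(1-\eta)\rho\,m_n^*,\qquad E=S/\rho,\qquad \Delta=c\eta S/8,\qquad M=\lceil e^{E-4\Delta}\rceil.$$

Then $S\to\infty$ and $m\ge(1-\eta/2)(1-\eta)m_n^*$.

Draw $MK$ independent codewords with i.i.d. symbols uniform on $\{\pm\beta,\pm\mathrm j\beta\}$, where $\beta^2=E/n$. Since $\beta\to0$, the amplitude bound holds for large $n$.

Among the codewords indexed by his key, Bob looks for a unique $x$ with

$$2\operatorname{Re}\langle Y,x\rangle-E>E-2\Delta.$$

For the transmitted codeword $X$, the left side is Gaussian with mean $E$ and variance $2E$. For an independent codeword $X'$,

$$\mathbb Ee^{2\operatorname{Re}\langle Y,X'\rangle-E}=\mathbb Ee^{2\operatorname{Re}\langle X,X'\rangle}=\cosh^{2n}(\beta^2)\le e^{E^2/n}\le e^{2\epsilon}.$$

Let $\mathbb E_{\mathcal C}$ denote the average over codebooks. The Gaussian tail bound, Markov's inequality and a union bound give

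$$\mathbb E_{\mathcal C}\,\delta\le e^{-\Delta^2/E}+2e^{2\epsilon-2\Delta}\to0.\tag{8}$$

### C. Covertness

Let $L^x=L_{\sqrt\rho\,U\circ x}$ be Willie's likelihood ratio for the codeword $x$. Let $\bar L=\mathbb E_XL^X$ be the likelihood ratio of the ensemble output law $\bar Q$. Applying Jensen's inequality to the codewords that were not sent, as in [15], gives

$$\mathbb E_{\mathcal C}\mathcal D(P_Z\|Q_0)\le\mathbb E\log\Big(\bar L(Z)+\frac{L^X(Z)}{MK}\Big)=\mathcal D(\bar Q\|Q_0)+\mathbb E\log(1+e^\xi),\tag{9}$$

where $\xi=\log L^X(Z)-\log\bar L(Z)-m-k$.

Conditionally on $U$, the ensemble output consists of independent rotated 4-PSK symbols in noise. Appendix B shows that $g_2(s)\le s^2/2$. Convexity of divergence therefore yields

$$\mathcal D(\bar Q\|Q_0)\le ng_2(S/n)\le\frac{S^2}{2n}\le(1-\eta)^2\epsilon.\tag{10}$$

Undoing the symbol phases shows that $\log L^X(Z)$ has the law of $\Lambda$ in Lemma 2. By Lemma 2(b) and (7), for large $n$,

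$$\mathbb E\Lambda\le F(S)+E+\zeta_nS\le k+E-8\Delta+\zeta_nS\le m+k-3\Delta.$$

Take $\alpha=\Delta/\tau\le\frac12$. Since $Z\sim\bar Q$, we have $\mathbb E\bar L(Z)^{-1}=1$, and hence $\mathbb E\bar L(Z)^{-2\alpha}\le1$. The bound $\log(1+y)\le y^\alpha/\alpha$, the Cauchy–Schwarz inequality and Lemma 2(c) now give

$$\mathbb E\log(1+e^\xi)\le\frac1\alpha e^{-3\alpha\Delta+2\alpha^2\tau}=\frac\tau\Delta e^{-\Delta^2/\tau}\to0.\tag{11}$$

By (9)–(11) and Markov's inequality, the codebook fails to be $\epsilon$-covert with probability at most $(1-\eta)^2+o(1)$. By (8), the probability that $\delta>\sqrt{\mathbb E_{\mathcal C}\delta}$ tends to zero. For large $n$, some codebook avoids both events. Since $\eta$ is arbitrary, achievability follows. ∎

## V. Proof of the Converse

### A. Proof of Theorem 2

Put $c_0=\sum_ip_i-\Phi(X)$. By Lemma 1(iv), the convex function $q\mapsto\Phi(\sqrt q\circ X)$ has gradient $p$ at $(1,\dots,1)$. Its tangent inequality is

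$$\Phi(\sqrt q\circ X)\ge\sum_ip_iq_i-c_0\qquad\text{for all }q\in[0,\infty)^n.\tag{12}$$

Taking $q=0$ gives $c_0\ge0$, which is the first assertion.

*Step 1: Spread the signal over an array.* Let $H^1,\dots,H^J$ and $X^1,\dots,X^J$ be mutually independent copies of $H$ and $X$. Define

$$V^b=\big(J^{-1/2}H^a\circ X^b\big)_{a=1}^J\in\mathbb C^{Jn},\qquad b=1,\dots,J.$$

By Lemma 1(iv), the function

$$r\mapsto\Phi\Big(\big(\sqrt{r_{ab}}\,H^a\circ X^b\big)_{a,b}\Big)$$

is convex on nonnegative $J\times J$ matrices. At a permutation matrix it equals $J\Phi(H\circ X)$, because the nonzero components are independent copies of $H\circ X$. The matrix with all entries $1/J$ is an average of permutation matrices. Therefore

$$\Phi(V^1,\dots,V^J)\le J\,\Phi(H\circ X).\tag{13}$$

*Step 2: Compare one column with a pilot.* Let $P=(H^a\circ\sqrt p)_{a=1}^J$. For $0\le b\le J$ and $t\ge0$, set

$$u_b(t)=\frac1J\Phi(\sqrt t\,P,V^1,\dots,V^b).$$

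By independence and (13),

$$u_0(1)=\Phi(H\circ\sqrt p),\qquad u_J(0)\le\Phi(H\circ X).\tag{14}$$

Fix $b$ and $t>0$. Let $\mathcal Y$ be the observation of $(\sqrt tP,V^1,\dots,V^b)$ in standard complex Gaussian noise, and put

$$\hat H_i^a=\mathbb E[H_i^a\mid\mathcal Y],\qquad q_i=\frac1J\sum_a|\hat H_i^a|^2.$$

Lemma 1(iv) gives

$$u_b'(t)=\sum_ip_i\,\mathbb Eq_i\in[0,C_0],\qquad C_0=\sum_ip_i\,\mathbb E|H_i|^2.\tag{15}$$

Suppose $b<J$. The vector $X^{b+1}$ is independent of $(\mathcal Y,H^1,\dots,H^J)$, so

$$\mathbb E[V^{b+1}\mid\mathcal Y,X^{b+1}]=\big(J^{-1/2}\hat H_i^aX_i^{b+1}\big)_{a,i}.$$

For fixed $\mathcal Y$, the right side equals $\sum_i\sqrt{q_i}X_i^{b+1}e_i$, where the $e_i$ are unit vectors with disjoint supports. It is thus an isometric image of $\sqrt q\circ X^{b+1}$. Lemma 1(iii), applied under the conditional law, and (12) give

$$\Phi(V^{b+1}\mid\mathcal Y)\ge\sum_ip_iq_i-c_0.$$

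Take expectations and use the chain rule of Lemma 1(ii) together with (15). This yields

$$u_{b+1}(t)\ge u_b(t)+\frac{u_b'(t)-c_0}{J}.\tag{16}$$

*Step 3: Iterate.* For $h>0$, let $\bar u_b(t)=h^{-1}\int_t^{t+h}u_b$. These functions also satisfy (16). By (15), $\bar u_b'$ is Lipschitz with constant $C_0/h$. Taylor's theorem then gives, for $t\ge0$,

$$\bar u_{b+1}(t)\ge\bar u_b\Big(t+\frac1J\Big)-\frac{c_0}J-\frac{C_0}{2hJ^2}.$$

After $J$ steps,

$$\bar u_J(0)\ge\bar u_0(1)-c_0-\frac{C_0}{2hJ}.$$

By (15) again, $\bar u_0(1)\ge u_0(1)$ and $\bar u_J(0)\le u_J(0)+hC_0$. With (14), this becomes

$$\Phi(H\circ X)\ge\Phi(H\circ\sqrt p)-c_0-hC_0-\frac{C_0}{2hJ}.$$

Letting $J\to\infty$ and then $h\downarrow0$ proves (5). ∎

### B. The Two Bounds on the Throughput

Take any sequence of $\epsilon$-covert codes with $\delta\to0$. With $\mathbb E_v$ denoting the average over message–key pairs, put

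$$R_B=\mathbb E_v\Phi(X^v),\qquad R_W=\mathbb E_v\Phi(\sqrt\rho\,U\circ X^v).$$

The mutual information between the message and $Y$, given the key, is at most $R_B$. Also, $R_W=I(v;Z)+\mathcal D(P_Z\|Q_0)$. Fano's inequality and covertness therefore give

$$R_B\ge(1-\delta)m-\log2,\qquad R_W\le m+k+\epsilon.\tag{17}$$

*The energy bound.* Let $\sigma=\rho\,\mathbb E\|X\|^2/n$. By Lemma 1(i), $n(\sigma-\log(1+\sigma))\le\epsilon$. Hence $n\sigma\le(1+o(1))\sqrt{2\epsilon n}$. Since $R_B\le\mathbb E\|X\|^2$, we obtain

$$\rho m\le(1+o(1))\sqrt{2\epsilon n}.\tag{18}$$

*The key bound.* Apply Theorem 2 to $H=\sqrt\rho\,U$ and each $X^v$. Let $p^v$ be the resulting vector, and put $S_v=\rho\sum_ip_i^v$. Then $S_v\ge\rho\Phi(X^v)$. By (5) and Lemma 2(a),

$$\Phi(\sqrt\rho\,U\circ X^v)-\Phi(X^v)\ge G(\rho p^v)-S_v/\rho\ge F(S_v)-\zeta_nS_v.$$

Let $\bar S=\mathbb E_vS_v$. Averaging over $v$ and using the convexity of $F$ and (17), we get

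$$\bar S\ge\rho\big((1-\delta)m-\log2\big),\qquad F(\bar S)-\zeta_n\bar S\le k+\epsilon+\delta m+\log2.\tag{19}$$

If $\bar S\ge S^\circ$, then (6) and (19) imply

$$(c-\zeta_n)\bar S\le cS^\circ+\epsilon+\delta m+\log2.\tag{20}$$

If $\bar S<S^\circ$, then (20) holds trivially. Now insert the lower bound on $\bar S$ from (19). Since $\delta,\zeta_n\to0$ and $S^\circ\to\infty$, it follows that $\rho m\le(1+o(1))S^\circ$. Together with (18), this completes the proof of Theorem 1. ∎

To prove Remark 2, take $k=0$ in the block model. If $\rho|\mathbb EU_1|^2>1$, Lemma 2 gives $F(S)\ge(|\mathbb EU_1|^2-1/\rho)S$, so (19) forces $m=O(1)$. If $\rho|\mathbb EU_1|^2<1$ and $B$ is bounded, then (6) still holds and $S^\circ=Bs^*$ is bounded. In that case (19) and (20) force $m=O(1)$.

## VI. Numerical Results

For two angle pairs, the constant $s_2^*$ has simple bounds. Lemma 1(i) and Appendix B give

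$$\frac{3s^2}{6+4s}\le s-\log(1+s)\le g_2(s)\le\frac{s^2}2,$$

where the first inequality follows by comparing derivatives. Hence, for $\rho>4/3$,

$$\frac2\rho\le s_2^*\le\frac2{\rho-4/3}.$$

Take $\rho=10$, $\epsilon=0.01$ and $n=10^{10}$. The following figures evaluate the first-order formula and are not finite-blocklength guarantees.

- The unlimited-key throughput is about $1414$ nats. Against a coherent warden it requires about $12{,}700$ nats of key.
- With two angle pairs, the same throughput needs no key up to $T^*$, which lies between $1.41\times10^5$ and $1.64\times10^5$ symbols.
- At $T=10^6$, the keyless throughput lies between $200$ and $231$ nats.

## VII. Conclusion and Future Work

A stronger warden's uncertainty of phase can be exchanged for secret key, and Theorem 1 gives the exact first-order exchange for block and random-walk phases under its stated hypotheses. Order $\sqrt n$ independent uniform angles per codeword remove the need for a key. Private randomization does not improve the tradeoff.

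Three questions remain open. The first is the tradeoff when Bob's phase also changes on the scale $\sqrt n$. The second is the boundary case $\rho|\mathbb EU_1|^2=1$. The third is the second-order term near $T^*$.

## Appendix A: Proof of Lemma 1

We have $\Phi(V)=\mathbb E\|V\|^2-I(V;V+W)$. The Gaussian capacity bound gives the inequalities in (i). The rest of (i), and (ii), follow from the convexity and chain rule of divergence and the unitary invariance of $Q_0$.

For (iii), take $W$ independent of $(V,V')$. The function $\log L_V$ is convex, with real gradient $2\hat V(z)$, where $\hat V(z)=\mathbb E[V\mid V+W=z]$. Since $\mathcal D(P_{V'+W}\|P_{V+W})\ge0$,

$$\Phi(V')\ge\mathbb E\log L_V(V'+W)\ge\Phi(V)+2\,\mathbb E\operatorname{Re}\langle\hat V(V+W),V'-V\rangle.$$

The last term vanishes if $\mathbb E[V'\mid V]=V$. The Cauchy–Schwarz inequality gives the general bound.

For (iv), we use the following identities from [16], [17]. Let a bounded real vector $V$ be observed as $\sqrt r\circ V$ plus standard real Gaussian noise. Let $\Sigma$ be its posterior covariance and $I$ the input–output mutual information. Then

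$$\frac{\partial I}{\partial r_i}=\frac12\mathbb E\Sigma_{ii},\qquad\frac{\partial^2I}{\partial r_i\partial r_l}=-\frac12\mathbb E\Sigma_{il}^2.$$

The Hessian is negative semidefinite by the Schur product theorem. Applying this to the real and imaginary parts of $\sqrt2\,V$ gives the convexity and the derivative formula in the interior. Part (iii) gives continuity up to the boundary. Finally, the posterior mean tends to $\mathbb EV$ as $s\downarrow0$, and bounded convergence gives the stated limit. ∎

## Appendix B: The Block Model

**Proof of Lemma 2.** The properties of $g$ follow from Lemma 1(i) and (iv). Let $s_b$ be the sum of the $p_i$ in block $b$. Independence and isometric invariance give $G(p)=\sum_bg(s_b)$. Jensen's inequality proves (a), and (b) holds with equality.

For (c), put $s=S/B$. Then $\Lambda$ is a sum of $B$ independent copies of $\lambda=\log L_{\sqrt sU_1}(\sqrt sU_1+W)$.

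We use Gaussian concentration [18, Theorem 5.5]: a $C$-Lipschitz function of a standard real Gaussian vector has centered log moment generating function at most $\alpha^2C^2/2$. Given $U_1$, the variable $\lambda$ is $2\sqrt s$-Lipschitz in $W$, whose real coordinates have variance $\frac12$. Its conditional centered log moment generating function is thus at most $\alpha^2s$.

Next, $\mathbb E[\lambda\mid U_1]=s-d(U_1)$, where

$$d(u)=\mathcal D\big(\mathcal{CN}(\sqrt s\,u,1)\,\big\|\,P_{\sqrt sU_1+W}\big).$$

Convexity of divergence gives $0\le d\le4s$, and the capacity bound gives $\mathbb Ed\le\log(1+s)$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$,

$$\log\mathbb Ee^{-\alpha(d-\mathbb Ed)}\le\tfrac12\alpha^2\,\mathbb Ed^2\le2\alpha^2s\log(1+s).$$

Adding the two bounds and summing over blocks proves (c), because $s\le S$. ∎

**The bound on $g_2$.** For equiprobable signs, the posterior mean is $\hat U=\tanh(2\sqrt s\operatorname{Re}(\sqrt sU_1+W))$. Let $\xi$ be standard normal. Since $\tanh$ is odd and 1-Lipschitz,

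$$g_1'(s)=\mathbb E\hat U^2=\mathbb E[U_1\hat U]=\mathbb E\tanh(2s+\sqrt{2s}\,\xi)\le2s.$$

After a rotation, 4-PSK consists of two independent binary signals, each with half the energy. Hence

$$g_2(s)=2g_1(s/2)\le s^2/2.\tag{21}$$

**Proof of Corollary 1(a)–(c).** Part (a) follows from the identity in (21).

For $N\ge2$, we have $\mathbb EU_1=\mathbb EU_1^2=0$. Expanding the posterior mean in the tilt $\sqrt s\,z$ gives $\hat U(z)=\sqrt s\,z+O(s|z|^2)$, uniformly in $z$. Thus $g_N'(s)\sim s$ and $g_N(s)\sim s^2/2$ as $s\downarrow0$, in agreement with [1]. Since $g_N(s)/s$ is positive and nondecreasing, $s_N^*\to0$ as $\rho\to\infty$. This proves (b).

For (c), $g_N(s)/s<1$ at every $s>0$, so $s_N^*\to\infty$ as $\rho\downarrow1$. By (1) and (3),

$$(1-1/\rho)s_N^*=I\big(U_1;\sqrt{s_N^*}\,U_1+W\big)\to\log(2N).\qquad∎$$

## Appendix C: The Random-Walk Model

**Existence of $g$.** Identify $V_{t,\ell}$ isometrically with the step function in $L^2[0,t]$ taking the values $U(it/\ell)$. Since $\mathbb E|U(x)-U(y)|^2\le|x-y|$, its mean squared distance from $U$ is at most $t^2/\ell$.

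Any two step approximations lie in a common finite-dimensional space. By Lemma 1(iii), their values of $\Phi$, after scaling by $\sqrt s$, have a common limit $\Gamma_t(s)$ as the mesh tends to zero. Moreover,

$$\big|\Phi(\sqrt s\,V_{t,\ell})-\Gamma_t(s)\big|\le2st\sqrt{t/\ell}.\tag{22}$$

The function $\Gamma_t$ is convex, with $0\le\Gamma_t(s)\le st$. Stationarity and Lemma 1(ii) give $\Gamma_{t+t'}\ge\Gamma_t+\Gamma_{t'}$. By Fekete's lemma,

$$g(s)=\lim_{t\to\infty}\Gamma_t(s)/t=\sup_{t>0}\Gamma_t(s)/t.$$

Thus $g$ is convex and $0\le g(s)\le s$. In particular, $g$ is 1-Lipschitz.

**Limits of $g(s)/s$.** Taking $\ell=1$ in (22) and using Lemma 1(i) gives

$$\Gamma_t(s)\ge st-\log(1+st)-2st^{3/2}.$$

Divide by $st$, let $s\to\infty$, and then let $t\downarrow0$. This shows that $g(s)/s\to1$ as $s\to\infty$.

For the limit at zero, condition on $\Theta$ at all multiples of $t$. The segments between these times become independent. Convexity in the law, additivity and (22) give

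$$g(s)\le\frac1t\,\mathbb E\Phi\big(\sqrt s\,V_{t,\ell}\mid\Theta(0),\Theta(t)\big)+2s\sqrt{t/\ell}.$$

Divide by $s$ and let $s\downarrow0$, using Lemma 1(iv) and bounded convergence. Then let $\ell\to\infty$. A Brownian bridge has variance $x(t-x)/t$ at time $x$, so

$$\limsup_{s\downarrow0}\frac{g(s)}s\le\frac1t\int_0^te^{-x(t-x)/t}\,dx\le\frac4t.$$

Since $t$ is arbitrary, the limit is zero.

The functions $s\mapsto\Gamma_t(s)/(ts)$ are nondecreasing, with values in $[0,1]$. Their pointwise limit $g(s)/s$ is continuous and has limits $0$ and $1$ at the two ends. The convergence is therefore uniform:

$$\omega(t):=\sup_{s>0}\Big|\frac{\Gamma_t(s)}{ts}-\frac{g(s)}s\Big|\to0\qquad(t\to\infty).$$

**Part (a).** Assume $S>0$. Put $\ell=\lceil\sqrt{nT}\rceil$ and $t=\ell/T$, so that $t\to\infty$ and $\ell/n\to0$. Extend $p$ by zeros to all integer indices.

Exactly $n'=n+\ell-1$ windows of $\ell$ consecutive indices meet $\{1,\dots,n\}$. They split into $\ell$ families, each consisting of disjoint windows covering $\{1,\dots,n\}$. The average of the $n'$ restrictions of $p$ to these windows is the constant vector with entries $S/n'$.

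Apply Lemma 1(ii) to each family, and then use stationarity and the convexity in Lemma 1(iv). With $s'=ST/n'$, this gives the first inequality below, and (22) gives the second:

$$G(p)\ge\frac{n'}\ell\,\Phi(\sqrt{s'}\,V_{t,\ell})\ge S\Big(\frac{g(s')}{s'}-\omega(t)-\frac2{\sqrt T}\Big).$$

Let $s=S/B$, so that $s'=sn/n'$. Since $g$ is nonnegative and 1-Lipschitz, $g(s')/s'\ge g(s)/s-\ell/n$. Hence (a) holds with

$$\zeta_n=\omega(t)+2/\sqrt T+\ell/n.$$

**Part (b).** Apply (22) with $t=B$, $\ell=n$ and $s=S/B$, and use $\Gamma_B\le Bg$.

**Part (c).** Write the sampled phases as $\Theta(0)\mathbf 1+\mathsf A\xi$, where $\mathsf A$ is a fixed matrix and $\xi\in\mathbb R^n$ is standard Gaussian with density $\varphi$. Given the phases, $\Lambda$ is $2\sqrt S$-Lipschitz in $W$. As in Appendix B, this contributes at most $\alpha^2S$. It remains to control $\psi=\mathbb E[\Lambda\mid\Theta(0),\xi]$.

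Write $W=U\circ\widetilde W$, so that $\widetilde W\sim Q_0$ is independent of the phases. Centering the integral that defines $L_V$ at the true phases gives

$$e^\Lambda=\int_0^{2\pi}\!\!\int_{\mathbb R^n}\varphi(\xi+x)\,e^{\chi(\theta,x)}\,dx\,\frac{d\theta}{2\pi},$$

where

$$\chi(\theta,x)=2\operatorname{Re}\Big\langle\sqrt{S/n}\,\mathbf 1+\widetilde W,\ \sqrt{S/n}\,e^{\mathrm j(\theta\mathbf 1+\mathsf Ax)}\Big\rangle-S.$$

Thus $\psi$ depends only on $\xi$, and $-\nabla_\xi\Lambda$ is the mean of $\xi+x$ under the normalized integrand.

Let $L_2$ be the same integral with $2\chi$ in place of $\chi$. By Jensen's inequality, the divergence of the normalized integrand from the prior is at most $\log L_2-2\Lambda$. A law with mean $\mu$ has divergence at least $\|\mu\|^2/2$ from the standard real Gaussian. Therefore

$$\|\nabla_\xi\Lambda\|^2\le2(\log L_2-2\Lambda).$$

For fixed $(\theta,x)$, the variable $\chi$ is Gaussian with mean in $[-3S,S]$ and variance $2S$. Jensen's inequality gives $\mathbb E_{\widetilde W}\log L_2\le6S$ and $\mathbb E_{\widetilde W}\Lambda\ge-3S$. Hence $\|\nabla\psi\|^2\le24S$, and Gaussian concentration contributes at most $12\alpha^2S$. The total is $13\alpha^2S$, which proves (c). ∎
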